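# The Sharp Convergence Rate of Wasserstein Barycenter Matching for Message Passing Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Wasserstein barycenter matching (WBM) layer of Chu et al. (2023) describes a graph through the transport distances from its node embeddings to class barycenters. Its main guarantee concerns how fast the layer approaches its graphon limit as the size $N$ of the training graphs grows. For embedding dimension $d\ge6$, we prove that the squared distances computed by the layer converge at the rate $N^{-1/(d-1)}$. The bound holds for measurable graphons with degrees bounded below, for every choice of barycenter, and uniformly in the number of training graphs. We also prove a matching lower bound. Thus the rate $N^{-1/d}$ available from existing tools is not optimal, while the announced rate $N^{-2/d}$ is unattainable. More generally, for latent dimension $2\le D\le d$ and every $d\ge3$ other than $5$, the exact exponent is $1/\max\{4,\min(D,d-1)\}$. The proof rests on a local cost estimate for multi-marginal random matching that requires no regularity of the sampled distribution.

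## 1. Introduction

Message passing neural networks (MPNNs) are often trained on small graphs and applied to large ones. A standard way to study this transfer is to sample the graphs from a graphon and compare the network with its continuous limit (Keriven et al., 2020; Maskey et al., 2022).

Chu et al. (2023) replace average pooling by a WBM layer. Their Theorem 4.9 announces that the layer converges at the rate $N^{-1/3}+N^{-2/d}$, where $d=F_L$ is the output dimension. As Section 4.1 explains, the inequality stated there does not tend to zero. Repairing its argument gives $N^{-1/d}$ in high dimension.

One might expect to recover $N^{-2/d}$ from sharper results on empirical transport costs (Chizat et al., 2020; Kato & Wang, 2026). However, a barycenter of empirical measures is not an i.i.d. sample. It averages matched points, and so it contracts any direction in which the distribution is thin. We show that this contraction determines the rate, and that it is largest in codimension one.

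Our contributions are as follows.

- We prove the rate $N^{-1/(d-1)}$ for $d\ge6$ (Thm. 4.2). The latent space needs no metric, the graphon needs no continuity, and the barycenter may be non-unique or approximate.
- We prove matching lower bounds, which persist for separated classes and arbitrarily many training graphs (Thm. 4.3, Cor. 4.4).
- We prove that an optimal random matching spends only $O(N^{-2/(d-1)})$ near any set of codimension one, although its total cost can be of order $N^{-2/d}$ (Thm. B.6).
- We derive risk bounds (Prop. 4.6), and observe that pooling the embeddings of each class removes the contraction (Prop. 4.7).

## 2. Related Work

**Convergence of MPNNs.** Keriven et al. (2020), Maskey et al. (2022) and Cordonnier et al. (2023) bound the distance between a network on a random graph and its continuous counterpart. Our Lemma B.2 is a version of their layer-by-layer concentration argument. The main difficulty in our setting lies in the readout.

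**Empirical transport costs.** For $d>4$, an empirical measure converges in $W_2$ at the worst-case rate $N^{-1/d}$ (Fournier & Guillin, 2015; Weed & Bach, 2019). Squared distances between empirical measures converge at the rate $N^{-2/d}$ (Chizat et al., 2020; Manole & Niles-Weed, 2024). We borrow the reduction to convex test functions from Chizat et al. Kato & Wang (2026) determine the effect of separation between the two measures. Hundrieser et al. (2024) show that the total cost adapts to the simpler measure. Our Theorem B.6 concerns a different adaptation, to a small region inside a full-dimensional problem.

**Empirical barycenters.** Le Gouic et al. (2022) and Carlier et al. (2024a) obtain rates under geometric or density assumptions. Portales et al. (2025) control the objective for barycenters with a bounded number of atoms. On the line, the bias of a barycenter of empirical measures is studied by Bigot et al. (2016) and Peng et al. (2026). For the distance from such a barycenter to another measure, with no regularity assumed, we know of no earlier rate better than $N^{-1/d}$.

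**Localization.** Boundary functionals for random matching appear in Barthe & Bordenave (2013) and, recently, in Huesmann & Wachtel (2026). Our localized dual problem plays a similar role. We also use randomly shifted grids, as in Arora (1998), and the covering bound of Carlier et al. (2024b) for the near-singular sets of convex functions.

## 3. Preliminaries

**Definition 3.1** (random graph model). Let $(\chi,\mu)$ be a probability space, $\mathcal A:\chi^2\to[0,1]$ a measurable graphon, and $f:\chi\to\mathbb R^F$ a measurable signal. An $N$-node graph has latent points $X_1,\dots,X_N$ drawn independently from $\mu$, weights $a_{ii'}=\mathcal A(X_i,X_{i'})$, and features $\mathbf f^{(0)}_i=f(X_i)$.

**Definition 3.2** (graph and graphon MPNNs). For $l=1,\dots,L$, the graph MPNN computes
$$\mathbf m_i^{(l)}=\frac{\sum_{i'}a_{ii'}\Phi^{(l)}(\mathbf f_i^{(l-1)},\mathbf f_{i'}^{(l-1)})}{\sum_{i'}a_{ii'}},\qquad \mathbf f_i^{(l)}=\Psi^{(l)}(\mathbf f_i^{(l-1)},\mathbf m_i^{(l)}),$$
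with $0/0=0$. The graphon MPNN defines functions $m^{(l)},f^{(l)}$ on $\chi$ by replacing both sums with integrals against $\mu$. The *embedding measures* on $\mathbb R^d$ are
$$\hat\nu=\frac1N\sum_i\delta_{\mathbf f_i^{(L)}},\qquad \nu=f^{(L)}_\#\mu .$$

Under Assumption A.1 all embeddings are bounded. We normalize them to lie in the closed unit ball $B$.

**Definition 3.3** (approximate barycenter). A probability measure $b$ on $B$ is an *$\varepsilon$-barycenter* of $\rho_1,\dots,\rho_n$ if $\frac1n\sum_kW_2^2(b,\rho_k)$ is within $\varepsilon$ of its minimum over $b$. The case $\varepsilon=0$ gives the barycenters of Agueh & Carlier (2011).

We write $\mathcal N(S,u)$ for the least number of balls of radius $u$ covering $S$, and $S^u$ for the closed $u$-neighborhood of $S$. We also set
$$r_p(m)=\begin{cases}m^{-1/2},&p<4,\\ m^{-1/2}\log(2m),&p=4,\\ m^{-2/p},&p>4.\end{cases}$$

## 4. Method

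### 4.1. Problem Formulation and Analysis

**Data generation.** There are $J$ classes. Class $j$ has its own random graph model, with limiting embedding measure $\nu^j$. We observe $n_j\ge1$ independent $N$-node graphs from class $j$, with embedding measures $\hat\nu^j_1,\dots,\hat\nu^j_{n_j}$. The input graph has class $y$, size $M$ and embedding measure $\hat\nu$. As in Chu et al. (2023, Thm. 4.9), the MPNN is fixed.

**Definition 4.1** (WBM layer). Let $\hat b^j$ be an $\varepsilon$-barycenter of $\hat\nu^j_1,\dots,\hat\nu^j_{n_j}$. The layer and its graphon limit are
$$\hat\Theta_j=W_2^2(\hat b^j,\hat\nu),\qquad \Theta_j=W_2^2(\nu^j,\nu^y),\qquad j=1,\dots,J.$$

Algorithm 1 of Chu et al. uses squared distances, as here. Their theorem is stated for unsquared distances, which we treat in Remark 4.5.

**The existing bound.** Equation (22) of Chu et al. contains a term of size at least $4K'\sqrt{\log(4/\eta)}$, which does not decay with $N$. Their exponents come from applying the Fournier–Guillin bound for $\mathbb EW_2^2$ to $\mathbb EW_2$. That bound also requires independent points, whereas node embeddings are dependent. Once these steps are repaired, their triangle inequality gives the rate $\sqrt{r_d(N)}$, which is $N^{-1/d}$ for $d>4$.

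### 4.2. Theoretical Analysis of the WBM Layer

Let $D\le d$ be the covering exponent in Assumption A.1. The choice $D=d$ is always allowed. Define
$$\alpha(N)=\begin{cases}\min\{N^{-1/(d-1)},\sqrt{r_D(N)}\},&d\ge6,\\ \sqrt{r_D(N)},&d\le5,\end{cases}\qquad \beta(M)=\min\{r_d(M),\sqrt{r_D(M)}\}.$$
Constants $C$ depend only on the network and on the constants of Assumption A.1. They do not depend on $N$, $M$, $n_j$ or $J$.

**Theorem 4.2** (convergence of an MPNN with a WBM layer). *Under Assumption A.1, let $\eta\in(0,1)$ and $\lambda=\log(8J/\eta)$. With probability at least $1-\eta$, simultaneously for all $\varepsilon\ge0$ and all choices of $\varepsilon$-barycenters,*
$$\|\hat\Theta-\Theta\|_\infty\le C\Big[\alpha(N)+\beta(M)+\sqrt\varepsilon+(\lambda/N)^{1/4}+(\lambda/M)^{1/2}\Big].\tag{1}$$

The proof is in Appx. B. The error caused by averaging is a Jensen gap for a convex function. Such a function bends sharply only near a set of codimension one. We show that near this set, matched points are as close, in mean square, as in a $(d-1)$-dimensional matching problem.

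The next theorem shows that the first term of (1) reflects a systematic bias.

**Theorem 4.3** (lower bound). *Let $d\ge3$, $2\le D\le d$, and*
$$\kappa=\max\{4,\min(D,d-1)\}.$$
*Take $p=\kappa$ if $\kappa>4$, and any $p\in(2,4)$ otherwise. There is $c>0$ such that, for every sufficiently large $N$, some two-class model has the following properties.*

1. *It satisfies Assumption A.1, as well as the regularity assumptions of Chu et al. with $D_\chi=D$, with constants independent of $N$.*
2. *The classes are separated: $W_2(\nu^1,\nu^2)\ge c$.*
3. *For every $n_1\ge2$, every $M\ge1$, and every measurable choice of exact barycenter, an independent input graph of class $2$ satisfies*
$$\mathbb E\hat\Theta_1-\Theta_1\ge cN^{-1/p}.$$

The proof is in Appx. C. Integrating the tail bound (1) and combining the two theorems gives the following.

**Corollary 4.4** (exact rate). *Let $d\ge3$, $d\ne5$, $2\le D\le d$, $M\ge N$, $n_j\ge2$ and $\varepsilon=0$. Consider two-class models satisfying Assumption A.1, with fixed constants that admit the models of Thm. 4.3. The worst-case value of $\mathbb E\|\hat\Theta-\Theta\|_\infty$ is $N^{-1/\kappa+o(1)}$. If $\kappa>4$, it is within constant factors of $N^{-1/\kappa}$. In particular, for $d\ge6$ and unrestricted latent dimension, it is of order $N^{-1/(d-1)}$.*

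*Remark 4.5* (unsquared distances). If $\Delta=W_2(\nu^j,\nu^y)>0$, then
$$\tfrac14|\hat\Theta_j-\Theta_j|\le|W_2(\hat b^j,\hat\nu)-W_2(\nu^j,\nu^y)|\le\Delta^{-1}|\hat\Theta_j-\Theta_j|.$$
Both theorems therefore apply to the unsquared coordinates of separated classes.

The unsquared coordinate $j=y$ has only the classical rate. An exact barycenter satisfies $W_2(\hat b^y,\nu^y)\le2(\frac1{n_y}\sum_kW_2^2(\hat\nu_k^y,\nu^y))^{1/2}$. Lemmas B.2 and B.5(c) then give
$$\mathbb EW_2(\hat b^y,\hat\nu)\le C\big(\sqrt{r_D(N)}+\sqrt{r_D(M)}\big).$$
Conversely, two fresh inputs satisfy $2\mathbb EW_2(\hat b^y,\hat\nu)\ge\mathbb EW_2(\hat\nu,\hat\nu')$. For the identity network, the right side is at least $cM^{-1/d}$ when $\nu^y$ is uniform on a cube, and at least $cM^{-1/4}$ when it has two atoms. Thus the announced unsquared rate fails even for a model that does not vary with the graph size.

For a fixed label distribution, let $R_M$ be the risk of the layer on fresh $M$-node graphs, conditional on the training set. Let $R_\infty$ be the risk of the graphon layer $\Theta$.

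**Proposition 4.6** (generalization and size generalizability). *Suppose in addition that the loss is $1$-Lipschitz in the features for $\|\cdot\|_\infty$. With probability at least $1-\eta$, for all $M,M'$,*
$$|R_M-R_\infty|\le C\big[\alpha(N)+\beta(M)+\sqrt\varepsilon+(\lambda/N)^{1/4}\big],$$
$$|R_M-R_{M'}|\le C[\beta(M)+\beta(M')].$$

The barycenter bias is common to all input sizes, which is why it is absent from the second inequality.

### 4.3. Matching against Pooled Embeddings

The bias disappears if the reference measure keeps the embedded points instead of averaging them. The following is a direct consequence of Lemma B.2 and the method of Chizat et al. (2020).

**Proposition 4.7** (pooled references). *Replace $\hat b^j$ by $\frac1{n_j}\sum_k\hat\nu_k^j$. Under Assumption A.1, with probability at least $1-\eta$, for every $j$,*
$$|\hat\Theta_j-\Theta_j|\le C\big[\beta(n_jN)+\beta(M)+\sqrt{\lambda/N}+\sqrt{\lambda/M}\big].$$

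For $M=N$, this layer converges at the rate $N^{-1/2}$ when $d\le3$ and $N^{-2/d}$ when $d\ge5$. By Thm. 4.3, its worst-case rate is polynomially better than that of the barycenter layer for every $d\ge3$. Its reference measures have up to $n_jN$ atoms.

## 5. Conclusion and Discussion

For $d\ge6$, the worst-case convergence rate of the WBM layer is $N^{-1/(d-1)}$, and additional training graphs do not improve it.

We do not determine the exponent for $d\le2$ or $D<2$. For $d=5$ and $D>4$, our bounds place it between $1/D$ and $1/4$. The models in Thm. 4.3 depend on $N$, so a fixed smooth model may converge faster. Finally, as in the original theorem, the MPNN weights are independent of the sample.

---

**Organization of the appendix.** Section A lists the assumptions. Section B proves the upper bounds, and Section C proves the lower bound. Section D states the external results that we use.

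## A. Regularity Assumptions

**Assumption A.1.** The following hold for every class.

1. The signal $f$ is bounded, and $\deg(x):=\int\mathcal A(x,x')\,d\mu(x')\ge d_{\min}>0$ for all $x$.
2. The functions $\Phi^{(l)}$ and $\Psi^{(l)}$ are Lipschitz.
3. For some $D\le d$, we have $\mathcal N(\operatorname{supp}\nu^j,u)\le C_\chi u^{-D}$ for $0<u\le1$.

Aggregation takes convex combinations, so items 1 and 2 bound all messages and embeddings by induction on $l$. Item 3 is automatic for $D=d$. Under the assumptions of Chu et al., with a Lipschitz signal, $f^{(L)}$ is Lipschitz (Maskey et al., 2022, Lemma B.9). In that case one may take $D=\min(D_\chi,d)$.

## B. Convergence of an MPNN with a WBM Layer

We fix a class and drop its index. Throughout, $\lambda\ge1$.

### B.1. Reduction to independent points

Let $\|\rho-\rho'\|_{\rm cx}$ be the supremum of $|\int\phi\,d(\rho-\rho')|$ over convex $1$-Lipschitz functions $\phi$ on $\mathbb R^d$. It is at most $W_2(\rho,\rho')$.

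**Lemma B.1** (cf. Chizat et al., 2020). *For probability measures on $B$,*
$$|W_2^2(\rho,\xi)-W_2^2(\rho',\xi)|\le4\|\rho-\rho'\|_{\rm cx}.$$

*Proof.* In Kantorovich duality, the potential integrated against $\rho$ or $\rho'$ can be taken to be $\inf_{y\in B}\{|x-y|^2-g(y)\}=|x|^2-2\phi(x)$, with $\phi$ convex and $1$-Lipschitz. On $B$, the function $|x|^2$ is the restriction of a convex $2$-Lipschitz function. □

Define
$$\tilde\nu_k=\frac1N\sum_i\delta_{f^{(L)}(X_{k,i})},\qquad \tilde\nu=\frac1n\sum_k\tilde\nu_k .$$
The $nN$ points here are i.i.d. with law $\nu$.

**Lemma B.2** (decoupling). *Let $\zeta^2=\frac1n\sum_kW_2^2(\hat\nu_k,\tilde\nu_k)$. Then $\mathbb E\zeta\le C/\sqrt N$, and $\zeta\le C\sqrt{\lambda/N}$ with probability at least $1-e^{-\lambda}$.*

*Proof.* Fix $p\ge2$, and let $\Delta_l$ be the $L^p$ norm of $|\mathbf f_i^{(l)}-f^{(l)}(X_i)|$. It does not depend on $i$, and $\Delta_0=0$. With $\hat g=\frac1N\sum_ia_{1i}$ and $g=\deg(X_1)$,
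$$g\,(\mathbf m_1^{(l)}-m^{(l)}(X_1))=(g-\hat g)\mathbf m_1^{(l)}+\Big[\frac1N\sum_ia_{1i}\Phi^{(l)}(\mathbf f_1^{(l-1)},\mathbf f_i^{(l-1)})-g\,m^{(l)}(X_1)\Big].$$
Replacing each $\mathbf f_i^{(l-1)}$ in the bracket by $f^{(l-1)}(X_i)$ costs at most $C\Delta_{l-1}$ in $L^p$.

Condition on $X_1$. The resulting bracket and $g-\hat g$ are averages of bounded independent centered terms, apart from an $O(1/N)$ diagonal term. Hoeffding's inequality and $g\ge d_{\min}$ give $\Delta_l\le C\Delta_{l-1}+C\sqrt{p/N}$.

By Minkowski's inequality, $\|\zeta\|_{L^p}\le\Delta_L\le C\sqrt{p/N}$. Apply Markov's inequality with $p=2\lambda$. □

A *plan* $\pi$ is a law of $(x_1,\dots,x_n)$ with marginals $\tilde\nu_1,\dots,\tilde\nu_n$. Write $z=\frac1n\sum_kx_k$, and let $b_\pi$ be the law of $z$. Let $\gamma$ be the average over $k$ of the laws of $(x_k,z)$. Under $\gamma$, the conditional mean of $x$ given $z$ is $z$. Define
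$$\mathcal E(U)=\int_{z\in U}|x-z|^2\,d\gamma,\qquad V=\min_\pi\mathcal E(\mathbb R^d),\qquad \varepsilon_\pi=\mathcal E(\mathbb R^d)-V.$$

Given $Z\sim b$, glue optimal couplings of $b$ with each $\tilde\nu_k$, and use
$$\frac1n\sum_k|x_k-Z|^2=\frac1n\sum_k|x_k-z|^2+|z-Z|^2.$$
This gives the standard identity $V=\min_b\frac1n\sum_kW_2^2(b,\tilde\nu_k)$. It also shows that every $\varepsilon$-barycenter $b$ of the $\tilde\nu_k$ has a plan with
$$\varepsilon_\pi\le\varepsilon,\qquad W_2^2(b,b_\pi)\le\varepsilon.\tag{B.1}$$
Changing one sample point changes $V$ by at most $4/(nN)$. By Lemma D.1,
$$V\le\mathbb EV+C\sqrt{\lambda/N}\quad\text{with probability at least }1-\tfrac12e^{-\lambda}.\tag{B.2}$$

### B.2. A localized dual problem

For bounded $w:\mathbb R^d\to\mathbb R$, put $w^c(x)=\inf_z\{|x-z|^2-w(z)\}$. The map $w\mapsto w^c$ is concave and order-reversing. The function $w^c-|\cdot|^2$ is concave, and
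$$-\sup w\le w^c\le-w,\qquad w^{cc}\ge w,\qquad w^{ccc}=w^c.$$

For a bounded function $e\ge0$, called an *envelope*, let $\mathcal K(e)$ consist of all tuples $w=(w_1,\dots,w_n)$ with $|w_k|\le e$ and $\sum_kw_k\ge0$ pointwise. For a Borel set $U$, define
$$T_U(w)=\frac1n\sum_k\int_Uw_k^c\,d\tilde\nu_k,\qquad H(U,e)=\sup_{w\in\mathcal K(e)}T_U(w),\qquad\Lambda(U,e)=\mathbb EH(U,e).$$
These suprema are measurable because $C(B)$ is separable. The function $\Lambda$ is increasing in $e$ and subadditive over disjoint sets $U$.

The supremum of $T_U$ over any deterministic family with $|w_k|\le t^2$ has bounded differences $2t^2/(nN)$. It is therefore sub-Gaussian with variance proxy $t^4/(nN)$.

**Lemma B.3** (duality). *If $U\supset\operatorname{supp}\nu$, then $\mathbb EV\le\Lambda(U,4)$.*

*Proof.* Extend functions on $B$ to $\mathbb R^d$ through the nearest-point projection. For $x\in B$, the infimum defining $w^c(x)$ is then an infimum over $B$. Since the cost on $B^2$ lies in $[0,4]$, Kantorovich duality gives
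$$V=\min_b\ \sup_{w\in C(B;[0,4])^n}\Big[\int\bar w\,db+T_U(w)\Big],\qquad\bar w=\frac1n\sum_kw_k.$$
The bracket is affine and continuous in $b$, and concave and continuous in $w$. The set of measures $b$ is compact and convex. The minimax theorem therefore gives $V=\sup_w[\min_B\bar w+T_U(w)]$.

Subtract the constant $\min_B\bar w$ from every $w_k$. The new tuple lies in $\mathcal K(4)$, and its value of $T_U$ equals the last bracket. □

The next lemma is the key step. It lowers the envelope on a set at a price determined by the covering number of that set alone.

**Lemma B.4** (flattening). *Let $0<u\le t$, and let $A$ be bounded. Suppose that $e\le t^2$ everywhere and $e\le u^2$ on $A^u$. Let $e'=u^2/4$ on $A$ and $e'=e$ elsewhere. Then, for every $U$,*
$$\Lambda(U,e)\le\Lambda(U,e')+Ct^2\sqrt{\mathcal N(A,u)/N}.$$

*Proof.* Put $K=\mathcal N(A,u)$.

**Regularization.** For $w\in\mathcal K(e)$, let $g_k=\min(w_k^{cc},u^2)$. Then $g_k-|\cdot|^2$ is concave, and $-u^2\le w_k\le g_k\le u^2$ on $A^u$. For each $z\in A$ there is a vector $p$ such that
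$$g_k(y)\le g_k(z)+p\cdot(y-z)+|y-z|^2\quad\text{for all }y.$$
If $p\ne0$, taking $y=z-up/|p|$ shows that $|p|\le3u$. Hence
$$|g_k(y)-g_k(z)|\le3u|y-z|+|y-z|^2\qquad(y,z\in A).$$
Replace $w_k$ by $g_k$ on $A$. The new function lies between $w_k$ and $w_k^{cc}$, so its transform is unchanged. The new tuple still has nonnegative sum and is bounded by $t^2$.

**Discretization.** Partition $A$ into at most $CK$ pieces of diameter at most $u/100$. Record each $g_k$ at one point of each piece, to precision $u^2/10$. This splits the regularized tuples into at most $\exp(CnK)$ deterministic cells. Within a cell, the $k$-th components of any two tuples differ by at most $u^2/4$ on $A$.

Let $H_{\mathcal C}$ be the supremum of $T_U$ over a cell $\mathcal C$. Lemma D.1 gives
$$\Lambda(U,e)=\mathbb E\max_{\mathcal C}H_{\mathcal C}\le\max_{\mathcal C}\mathbb EH_{\mathcal C}+Ct^2\sqrt{\frac{nK}{nN}}.$$
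It remains to prove that $\mathbb EH_{\mathcal C}\le\Lambda(U,e')$.

**Symmetrization.** For $s\in\mathbb Z/n\mathbb Z$, let $\mathcal C_s=\{(w_{k+s})_k:w\in\mathcal C\}$. The $n$ samples are exchangeable, so $\mathbb EH_{\mathcal C_s}=\mathbb EH_{\mathcal C}$. Choose arbitrary $w^1,\dots,w^n\in\mathcal C$ and set
$$v_k=\frac1n\sum_sw^s_{k+s}=\frac1n\sum_iw_i^{\,i-k}.$$
Then $\sum_kv_k\ge0$, and $|v_k|\le e$ outside $A$. The second expression shows that $|v_k-v_{k'}|\le u^2/4$ on $A$.

On $A$, subtract the nonnegative function $\frac1n\sum_kv_k$ from every $v_k$. This cannot decrease $T_U$, and it produces a tuple in $\mathcal K(e')$. By concavity of $T_U$,
$$H(U,e')\ge T_U(v)\ge\frac1n\sum_sT_U\big((w^s_{k+s})_k\big).$$
Take the supremum over each $w^s$ separately, and then take expectations. □

**Lemma B.5** (consequences of flattening).

*(a) For bounded $U$, we have $\Lambda(U,t^2)\le t^2$ and*
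$$\Lambda(U,t^2)\le\Lambda(U,t^2/4)+Ct^2\sqrt{\mathcal N(U,t)/N}.$$

*(b) Let $R$ be a nonempty bounded Borel set, and let $s\le t$ be integer powers of two. Put $e_R=\min\{t^2,\ s^2+\frac12\operatorname{dist}(\cdot,\partial R)^2\}$. Then, summing over powers of two,*
$$\Lambda(R,t^2)\le\Lambda(R,e_R)+Ct^2\sum_{s<u\le t}\sqrt{\mathcal N(\partial R,u)/N}.\tag{B.3}$$
*Moreover, every plan satisfies*
$$H(R,e_R)\le\mathcal E(R)+\int(s^2+t|x-z|)\,|1_R(x)-1_R(z)|\,d\gamma.\tag{B.4}$$

*(c) Under Assumption A.1(3), $\mathbb EV\le\mathbb EW_2^2(\tilde\nu_1,\nu)\le Cr_D(N)$.*

*Proof.* (a) The first bound follows from $w^c\le-w$. For the second, apply Lemma B.4 with $u=t$ and $A=U^{2t}$. If $x\in U$ and $z\notin A$, then $|x-z|^2-w_k(z)\ge3t^2>-w_k(x)$. Setting $w_k=0$ outside $A$ therefore leaves $w_k^c$ unchanged on $U$.

(b) Apply Lemma B.4 successively with $u=t,t/2,\dots,2s$ and $A=(\partial R)^{4u}$. Before each step, the envelope is at most $u^2$ on $(\partial R)^{8u}\supset A^u$. The final envelope is at most $e_R$, which proves (B.3).

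Now let $w\in\mathcal K(e_R)$. We have $\frac12\operatorname{dist}(z,\partial R)^2\le|x-z|^2+\operatorname{dist}(x,\partial R)^2$. Together with $w_k^c\le-w_k$, this gives
$$|w_k^c(x)|\le\min\{t^2,s^2+\operatorname{dist}(x,\partial R)^2\}\le s^2+t\operatorname{dist}(x,\partial R).$$
In $T_R(w)=\int\frac1n\sum_k1_R(x_k)w_k^c(x_k)\,d\pi$, replace $1_R(x_k)$ by $1_R(z)$. The resulting integral is at most $\mathcal E(R)$, because $w_k^c(x_k)\le|x_k-z|^2-w_k(z)$ and $\sum_kw_k\ge0$. Whenever the indicators differ, $\operatorname{dist}(x_k,\partial R)\le|x_k-z|$. This proves (B.4).

(c) This bound is classical (cf. Weed & Bach, 2019), and it also follows from (a). The first inequality uses $\nu$ as a candidate barycenter. For the second, take $n=2$, so that $V=\frac14W_2^2(\tilde\nu_1,\tilde\nu_2)$. Jensen's inequality, Lemma B.3 and (a) give
$$\mathbb EW_2^2(\tilde\nu_1,\nu)\le4\mathbb EV\le4t^2+CN^{-1/2}\sum_{t<u\le2}u^{2-D/2}.$$
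Choose a power of two $t\asymp N^{-1/\max(4,D)}$. □

### B.3. The cost spent near a thin set

**Theorem B.6** (local cost estimate). *Let $d\ge6$, let $\nu$ be any probability measure on $B$, and fix $C_0\ge1$. Put*
$$h_0=\max\{N^{-1/(d-1)},(\lambda/N)^{1/4}\}.$$
*With probability at least $1-e^{-\lambda}$, the following holds for every $h\in[h_0,1]$ and every plan $\pi$. If a Borel set $S\subset B$ satisfies*
$$\mathcal N(S,u)\le C_0N(h/u)^{d-1}\qquad(h\le u\le1),\tag{B.5}$$
*then $\mathcal E(S)\le C(h^2+\varepsilon_\pi)$. The constant $C$ depends only on $d$ and $C_0$.*

*Proof.* Rounding $h$ upward, assume that $h=2^{-m}$. Assume also that $S\ne\emptyset$. We peel off rings around $S$ and show that the rings account for almost all of $V$.

**Step 1: the rings.** For $i\ge0$, set
$$a_i=2^ih,\qquad t_i=2^{\lceil0.51i\rceil}h,\qquad s_i=2^{\lceil0.41i\rceil}h,\qquad S_i=S^{2a_i}.$$
Thus $h\le s_i\le t_i\le a_i$ and $B\subset S_m$.

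Fix a shift $\theta\in h\mathbb Z^d\cap[0,1)^d$. For $0\le i\le m$, the *level-$i$ cubes* are the half-open cubes of the grid $\theta+a_i\mathbb Z^d$. Let $U_i$ be the union of those that meet $S_i$. Then $U_i\subset U_{i+1}$. For $i<m$, put $R_i=U_{i+1}\setminus U_i$. Empty rings are omitted below.

By (B.5), $U_i$ consists of at most $K_i=CN2^{-i(d-1)}$ cubes. Consequently, for $u\le2a_i$,
$$\mathcal N(U_i,u)\le CN2^i(h/u)^d,\qquad\mathcal N(\partial R_i,u)\le CN(h/u)^{d-1}.\tag{B.6}$$
Let $e_i$ be the envelope of Lemma B.5(b) for $(R_i,s_i,t_i)$.

**Step 2: peeling in expectation.** Sum Lemma B.5(a) over scales, using (B.6) and $d>4$. For powers of two $t\le t'\le2a_i$, this gives
$$\Lambda(U_i,t'^2)\le\Lambda(U_i,t^2)+Ch^22^{i/2}(h/t)^{(d-4)/2}.\tag{B.7}$$
Taking $t=2^{\lceil i/d\rceil}h$ yields
$$\Lambda(U_i,t_i^2)\le Ch^22^{2i/d}.\tag{B.8}$$

Since $(d-4)/2\ge1$, lowering the envelope on $U_{i+1}$ from $t_{i+1}^2$ to $t_i^2$ costs at most $Ch^22^{(0.5-0.51)i}$. Since $(d-1)/2\ge5/2$, the error in (B.3) for $R_i$ is at most
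$$Ct_i^2(h/s_i)^{5/2}\le Ch^22^{(1.02-1.025)i}.$$
Subadditivity therefore gives
$$\Lambda(U_{i+1},t_{i+1}^2)\le\Lambda(U_i,t_i^2)+\Lambda(R_i,e_i)+Ch^22^{-i/200}.$$
Lemma B.3 and (B.7) also give $\mathbb EV\le\Lambda(U_m,t_m^2)+Ch^2$. Iterating and using (B.8), we obtain
$$\mathbb EV\le Ch^22^{2l/d}+\sum_{i=l}^{m-1}\Lambda(R_i,e_i)\qquad(0\le l\le m).\tag{B.9}$$
This is a deterministic inequality, valid for every admissible $S$ and every $\theta$.

**Step 3: one event for all sets.** Fix $h$ and $\theta$. There are $O(1)$ possibilities for $U_m$. Given $U_{i+1}$, there are at most $2^{2^dK_{i+1}}$ possibilities for $U_i$. As $S$ varies, the number of possible pairs $(R_i,e_i)$ is therefore at most $\exp(CN2^{-i(d-1)})$.

There are at most $CN^2$ triples $(h,\theta,i)$. By Lemma D.1 and a union bound, with probability at least $1-\frac12e^{-\lambda}$, all these pairs satisfy
$$\Lambda(R_i,e_i)\le H(R_i,e_i)+Ct_i^2\Big(2^{-i(d-1)/2}+\sqrt{(\lambda+\log N)/N}\Big).$$
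The errors sum over $i$ to at most $Ch^2$. For the first term this is a geometric series. For the second, use $\sum_{i\le m}t_i^2\le2$ and $h^2\ge\max\{N^{-2/5},\sqrt{\lambda/N}\}$.

Work on this event and on the event (B.2). For any plan,
$$V+\varepsilon_\pi=\mathcal E(U_l)+\sum_{i=l}^{m-1}\mathcal E(R_i).$$
Insert (B.9) and (B.4). The ring costs cancel, leaving
$$\mathcal E(S_l)\le\mathcal E(U_l)\le\varepsilon_\pi+Ch^22^{2l/d}+\sum_{i=l}^{m-1}I_i,\tag{B.10}$$
where
$$I_i=\int(s_i^2+t_i|x-z|)\,|1_{R_i}(x)-1_{R_i}(z)|\,d\gamma .$$
This holds for all $S$, $\pi$ and $\theta$. We may therefore fix $S$ and $\pi$, and average over a uniformly chosen $\theta$.

**Step 4: boundary crossings.** Let $l_0$ be a constant to be chosen, and define the finite number
$$Q=\max\Big\{1,\ \sup_{l\ge l_0}\frac{\mathcal E(S_l)}{h^22^{2l/d}}\Big\}.$$
Fix $l_0\le i<m$ and write $\delta=|x-z|$. There is an integer $q=q(d)$ such that $U_{i+1}\subset S_{i+q}$ for every shift.

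A pair contributes to $I_i$ only if one of its points lies in $S_{i+q}$ and its two points lie in different level-$i$ cubes. The latter event has probability at most $d(\delta+h)/a_i$ over $\theta$.

First consider pairs with $z\in S_{i+q+1}$. Since $\gamma$ is a probability measure, Cauchy–Schwarz bounds their average contribution by
$$\frac d{a_i}\int_{z\in S_{i+q+1}}(s_i^2+t_i\delta)(\delta+h)\,d\gamma\le\frac{CQ}{a_i}\big(s_i^2h2^{i/d}+t_ih^22^{2i/d}\big).$$

Next consider pairs with $z\in S_{l+1}\setminus S_l$, where $l\ge i+q+1$. A contributing pair has $x\in S_{i+q}$, so $\delta\ge a_l$. Hence $s_i^2+t_i\delta\le2t_i\delta^2/a_l$. These pairs contribute at most
$$\sum_{l\ge i+q+1}\frac{2t_i}{a_l}\mathcal E(S_{l+1})\le\frac{CQ}{a_i}t_ih^22^{2i/d}.$$

Combining the two cases and using $d\ge6$,
$$\mathbb E_\theta I_i\le CQh^2\big(2^{(0.82+1/d-1)i}+2^{(0.51+2/d-1)i}\big)\le CQh^22^{-i/100}.$$
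Thus (B.10) gives, for $l_0\le l\le m$,
$$\mathcal E(S_l)\le\varepsilon_\pi+Ch^22^{2l/d}+CQh^22^{-l_0/100}.$$
The same bound holds for $l>m$, because $\mathcal E(S_l)=\mathcal E(S_m)$ and the sum in (B.10) is empty at level $m$. Therefore
$$Q\le C+\varepsilon_\pi/h^2+C2^{-l_0/100}Q,$$
with $C$ independent of $l_0$. Choose $l_0$ so that the last coefficient is at most $1/2$. Then $\mathcal E(S)\le\mathcal E(S_{l_0})\le C(h^2+\varepsilon_\pi)$. □

### B.4. The Jensen gap of a barycenter

**Lemma B.7.** *Let $d\ge6$. With probability at least $1-e^{-\lambda}$, every plan satisfies*
$$\|b_\pi-\tilde\nu\|_{\rm cx}\le Ch_*,\qquad h_*=\max\{h_0,\sqrt{\varepsilon_\pi}\}.$$

*Proof.* Work on the event of Thm. B.6, with $C_0$ a sufficiently large dimensional constant. By mollification, it suffices to consider smooth convex $1$-Lipschitz functions $\phi$.

Let $\omega(z,r)=\operatorname{diam}\nabla\phi(B(z,r))\le2$ and $\delta=|x-z|$. Since the conditional mean of $x$ is $z$,
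$$0\le\int\phi\,d(\tilde\nu-b_\pi)=\int[\phi(x)-\phi(z)-\nabla\phi(z)\cdot(x-z)]\,d\gamma\le\int_0^2\!\!\int\delta\,1_{\{\omega(z,\delta)\ge\tau\}}\,d\gamma\,d\tau.\tag{B.11}$$

Fix $\tau\in(0,2]$ and put $h_\tau=h_*(2/\tau)^{1/(d-1)}$. Then $h_\tau\ge h_*$ and $1/\tau\le Nh_\tau^{d-1}$. For an integer $i\ge1$ with $r=2^ih_\tau\le4$, define
$$\Sigma_i=\{z\in B:\omega(z,r)\ge\tau\},\qquad h=2^{i/d}h_\tau .$$
Lemma D.3 and the monotonicity of $\omega$ in its radius give
$$\mathcal N(\Sigma_i,u)\le\begin{cases}C\tau^{-1}u^{-(d-1)}\le CN(h/u)^{d-1},&r\le u\le1,\\[2pt] C\tau^{-1}ru^{-d}\le CN(h/u)^d,&h\le u\le r.\end{cases}$$
So $\Sigma_i$ satisfies (B.5), and Thm. B.6 gives $\mathcal E(\Sigma_i)\le C2^{2i/d}h_\tau^2$. If $h>1$, this last bound is trivial.

Split the inner integral in (B.11) according to whether $\delta\le h_\tau$ or $2^{i-1}h_\tau<\delta\le2^ih_\tau$. As $\delta\le2$, only the indices considered above occur. The integral is at most
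$$h_\tau+\sum_{i\ge1}\frac{\mathcal E(\Sigma_i)}{2^{i-1}h_\tau}\le Ch_\tau .$$
Finally, $\int_0^2h_\tau\,d\tau\le Ch_*$. □

### B.5. Proofs of the upper bounds

*Proof of Theorem 4.2.* Lemmas D.2 and B.5(c), applied with sample size $nN$, give $\mathbb E\|\tilde\nu-\nu\|_{\rm cx}\le C\beta(nN)$. The norm has bounded differences $2/(nN)$. Hence, with probability at least $1-e^{-\lambda}$,
$$\|\tilde\nu-\nu\|_{\rm cx}\le C\big[\beta(nN)+\sqrt{\lambda/(nN)}\big].\tag{B.12}$$

Replacing the $\hat\nu_k$ by the $\tilde\nu_k$ changes the barycenter objective by at most $4\zeta$, uniformly in the candidate. Thus $\hat b$ is an $(\varepsilon+8\zeta)$-barycenter of the $\tilde\nu_k$. Choose its plan $\pi$ by (B.1). Then
$$\|\hat b-\nu\|_{\rm cx}\le\sqrt{\varepsilon+8\zeta}+\|b_\pi-\tilde\nu\|_{\rm cx}+\|\tilde\nu-\nu\|_{\rm cx}.$$
In every dimension, the middle term is at most $\sqrt{V+\varepsilon_\pi}$, which is controlled by (B.2) and Lemma B.5(c). For $d\ge6$, it is also controlled by Lemma B.7. Using Lemma B.2 and $\beta(nN)\le C\alpha(N)$, we obtain
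$$\|\hat b-\nu\|_{\rm cx}\le C\big[\alpha(N)+\sqrt\varepsilon+(\lambda/N)^{1/4}\big]\tag{B.13}$$
with probability at least $1-4e^{-\lambda}$. The event does not depend on $\varepsilon$ or on the choice of $\hat b$.

For the input graph, apply Lemma B.2 and (B.12) with one graph of size $M$. With probability at least $1-2e^{-\lambda}$,
$$\|\hat\nu-\nu^y\|_{\rm cx}\le C\big[\beta(M)+\sqrt{\lambda/M}\big].\tag{B.14}$$
By Lemma B.1,
$$|\hat\Theta_j-\Theta_j|\le4\|\hat b^j-\nu^j\|_{\rm cx}+4\|\hat\nu-\nu^y\|_{\rm cx}.$$
The total failure probability is at most $(4J+2)e^{-\lambda}\le\eta$. □

*Proof of Proposition 4.6.* Let $R_*$ be the risk of the features $(W_2^2(\hat b^j,\nu^y))_j$. The expectation bounds above give $\mathbb E\|\hat\nu-\nu^y\|_{\rm cx}\le C\beta(M)$. By Lemma B.1, $|R_M-R_*|\le C\beta(M)$ for every $M$ and every training set. The same lemma and (B.13) bound $|R_*-R_\infty|$. Both claims follow from the triangle inequality. □

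*Proof of Proposition 4.7.* The pooled measure is within $\zeta$ of $\tilde\nu$ in $\|\cdot\|_{\rm cx}$. Combine Lemmas B.1 and B.2 with (B.12) and (B.14). □

## C. Optimality of the Rate

### C.1. Contraction of a thin direction

Let $(P,Y)$ be a bounded random vector in $\mathbb R^{d-1}\times[0,1]$. Write $\nu_a$ for the law of $(P,aY)$ and $\rho$ for the law of $(0,Y)$.

Draw $n\ge2$ independent samples of size $N$ from $(P,Y)$. Let $\tilde\nu_{k,a}$ be the resulting empirical measures of $(P,aY)$, and let $V(a)$ be their barycenter cost.

**Lemma C.1.** *Suppose that $\mathbb EV(h)\le C_1h^2$ and $\mathbb EV(Ah)\ge(C_1+1)h^2$. Then every measurable choice of barycenter $b$ of the $\tilde\nu_{k,h}$ satisfies*
$$\mathbb EW_2^2(b,\rho)-W_2^2(\nu_h,\rho)\ge h/A^2-C_1h^2.$$

*Proof.* By (B.1), $b=b_\pi$ for an optimal plan. Write its points as $(P_k,hY_k)$. Let $\bar Y=\frac1n\sum_kY_k$ and
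$$v=\int\frac1n\sum_k(Y_k-\bar Y)^2\,d\pi .$$
Stretching the last coordinate of this plan gives $V(Ah)\le V(h)+A^2h^2v$. Hence $\mathbb Ev\ge A^{-2}$.

Put $\sigma^2=\mathbb EY^2$ and $m_2=\int|x|^2d\nu_h$. The variance decomposition gives
$$\mathbb E\int\bar Y^2d\pi=\sigma^2-\mathbb Ev,\qquad\mathbb E\int|z|^2db=m_2-\mathbb EV(h).$$
In any coupling of $b$ and $\rho$, twice the inner product is $2h\bar YY\le h(\bar Y^2+Y^2)$. Therefore
$$\mathbb EW_2^2(b,\rho)\ge m_2+\sigma^2-2h\sigma^2+h\,\mathbb Ev-\mathbb EV(h).$$
Coupling $(P,hY)$ with $(0,Y)$ gives $W_2^2(\nu_h,\rho)\le m_2+\sigma^2-2h\sigma^2$. Subtract the two inequalities. □

We verify the hypotheses using
$$V(h)\le V(0)+h^2,\qquad\mathbb EV(a)\ge\tfrac14\mathbb EW_2^2(\tilde\nu_{1,a},\tilde\nu_{2,a}).\tag{C.1}$$
The first inequality follows by lifting a plan that is optimal for the $P$-coordinates. The second follows from $\frac1n\sum_k|x_k-z|^2=\frac1{2n^2}\sum_{k,k'}|x_k-x_{k'}|^2$ and $n\ge2$.

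### C.2. Proof of Theorem 4.3

In both constructions, $Y$ takes values in $\{1/q,2/q,\dots,1\}$, and $A=q^2$. The integer $q$ will be large but independent of $N$ and $n$. Distinct layers of $\nu_{Ah}$ are at distance at least $qh$.

**The case $\kappa>4$.** Put $h=N^{-1/\kappa}$ and $K=\lceil N^{1/(d-1)}\rceil$. Let $P$ be uniform on $h\{1,\dots,K\}^{d-1}$, and let $Y$ be independent and uniform on its $q$ values. Since $\kappa\le d-1$, we have $hK\le2$.

For $h\le u\le1$, the support of $P$ has covering number at most
$$C\max\{1,N(h/u)^{d-1}\}\le Cu^{-\kappa}.$$
The bound $Cu^{-\kappa}$ also holds for $u<h$, because there are at most $CN$ atoms. Lemma B.5(c), after a constant rescaling, and (C.1) give $\mathbb EV(h)\le C_1h^2$. Here $C_1$ is independent of $q$.

Let $R=\frac13(q/2)^{1/(d-1)}$. For large $q$ we have $1\le R<q$. A ball of radius $Rh$ about an atom of $\nu_{Ah}$ meets only one layer, so its mass is at most $(3R)^{d-1}/(qN)=1/(2N)$. Each point of the first sample thus has probability at least $1/2$ of being farther than $Rh$ from the entire second sample.

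By (C.1), $\mathbb EV(Ah)\ge R^2h^2/8$. This exceeds $(C_1+1)h^2$ for large $q$.

**The case $\kappa=4$.** Put $\vartheta=2/p\in(1/2,1)$. Let $G:[0,1]\to\mathbb R^2\subset\mathbb R^{d-1}$ be the curve of Lemma D.4. Set $K=\lceil\sqrt N\rceil$ and $h=K^{-\vartheta}\asymp N^{-1/p}$. For $I$ uniform on $\{1,\dots,K\}$, let
$$P=G(I/K),\qquad Y=\frac{1+(I\bmod q)}q .$$
The support of $P$ has covering number at most $Cu^{-1/\vartheta}\le Cu^{-D}$ for $u\le1$.

The empirical measure of $N$ uniform points on $[0,1]$ has expected squared $W_2$ error $O(1/N)$, by the variances of the order statistics. Rounding to multiples of $1/K$ preserves this order. The Hölder bound on $G$ and Jensen's inequality then give $\mathbb EV(0)\le CN^{-\vartheta}$. By (C.1), $\mathbb EV(h)\le C_1h^2$, again with $C_1$ independent of $q$.

Let $x_i$ be the atom of $\nu_{Ah}$ with index $i$. If $0<|i-i'|<q$, the two atoms lie in different layers, so $|x_i-x_{i'}|^2\ge q^2h^2$. If $|i-i'|\ge q$, then $|x_i-x_{i'}|^2\ge ch^2|i-i'|^{2\vartheta}$. In both cases,
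$$|x_i-x_{i'}|^2\ge cq^{2\vartheta-1}h^2|i-i'|.$$
Writing $\bar I_1,\bar I_2$ for the mean indices in the first two samples, we obtain
$$W_2^2(\tilde\nu_{1,Ah},\tilde\nu_{2,Ah})\ge cq^{2\vartheta-1}h^2|\bar I_1-\bar I_2|.$$
The variable $\bar I_1-\bar I_2$ has second moment $(K^2-1)/(6N)\ge c$ and fourth moment at most $CK^4/N^2\le C$. By Hölder's inequality, $\mathbb E|\bar I_1-\bar I_2|\ge c$. Hence $\mathbb EV(Ah)\ge cq^{2\vartheta-1}h^2$, which exceeds $(C_1+1)h^2$ for large $q$.

**The graph models.** Fix $q$ as above, and take $\nu^1=\nu_h$ and $\nu^2=\rho$. For large $N$, Lemma C.1 gives
$$\mathbb EW_2^2(b,\rho)-W_2^2(\nu^1,\nu^2)\ge cN^{-1/p}.$$
Comparing the means of the last coordinates gives $W_2(\nu^1,\nu^2)\ge(1-h)/q$.

The support of $\nu^1$ lies in $q$ translates of the support of $P$, and $\nu^2$ has at most $q$ atoms. Both supports therefore have covering numbers at most $Cu^{-D}$ for $u\le1$. Rescale by a constant so that they lie in $B$ and have diameter at most one.

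Let $\chi^j=\operatorname{supp}\nu^j$ with the Euclidean metric, let $\mu^j=\nu^j$ and $\mathcal A^j\equiv1$, and let $f^j$ be the inclusion. Use one layer with $\Phi=0$ and $\Psi(x,m)=x$. All the required regularity constants are independent of $N$, and the embeddings are exactly the sampled points.

Finally, the input measure $\hat\nu$ is independent of $b$ and has mean $\rho$. Convexity of $W_2^2(b,\cdot)$ gives $\mathbb EW_2^2(b,\hat\nu)\ge\mathbb EW_2^2(b,\rho)$ for every $M$. □

## D. Third-party Lemmas

**Lemma D.1** (bounded differences; McDiarmid, 1989). *Let $Z$ be a function of $m$ independent variables that changes by at most $c$ when one variable changes. Put $\sigma^2=mc^2/4$. Then $\mathbb Ee^{s(Z-\mathbb EZ)}\le e^{s^2\sigma^2/2}$ for all real $s$. Consequently, each one-sided deviation of size $u$ has probability at most $e^{-u^2/(2\sigma^2)}$, and any $K$ such variables satisfy*
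$$\mathbb E\max_iZ_i\le\max_i\mathbb EZ_i+\sigma\sqrt{2\log K}.$$

**Lemma D.2** (Bronshtein's entropy bound with Dudley's chaining; see the proof of Theorem 2 in Chizat et al., 2020). *If $\rho_m$ is the empirical measure of $m$ independent points from a probability measure $\rho$ on $B\subset\mathbb R^d$, then $\mathbb E\|\rho_m-\rho\|_{\rm cx}\le C_d\,r_d(m)$.*

**Lemma D.3** (Theorem 2.1 in Carlier et al., 2024b). *For a convex $1$-Lipschitz function $\phi$ on $\mathbb R^d$ and $r,\tau>0$, the set $\Sigma=\{z\in B:\operatorname{diam}\partial\phi(B(z,r))\ge\tau\}$ satisfies*
$$\mathcal N(\Sigma,8r)\le\frac{48d^2(1+4r)^{d-1}}{\tau r^{d-1}}.$$
*In particular, $\mathcal N(\Sigma,r)\le C_d\,\tau^{-1}r^{-(d-1)}$ for $r\le4$.*

**Lemma D.4** (generalized von Koch curves; Assouad, 1983). *For every $\vartheta\in(1/2,1)$, there are $G:[0,1]\to\mathbb R^2$ and $0<c\le C$ such that*
$$c|s-t|^\vartheta\le|G(s)-G(t)|\le C|s-t|^\vartheta\qquad(s,t\in[0,1]).$$
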